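\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tau^{\ast}}
\DeclareMathOperator{\diag}{diag}

\title{Sharp bounds for set multi-covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nasz\'odi and Polyanskii bounded the $f$-fold transversal number $\tau_f$ of a
hypergraph in terms of the fractional transversal number $\ts$ and the maximum
degree $\Delta$. We show that $\Delta$ may essentially be replaced by
$\Delta/f$ in their theorem, and that every hypergraph with $m$ edges satisfies
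$\tau_f\leq (f-1)\ts+2\sqrt{m\ts}$. The proof gives a deterministic algorithm.

We also prove matching lower bounds. They determine the largest possible value
of $\tau_f/\ts-f$ asymptotically whenever $f=o(\Delta)$, and up to an absolute
constant factor for all $f\geq1$ and $\Delta\geq3$. In particular, this value
is $(1+o(1))\sqrt{2f\ln(\Delta/f)}$ when $\ln\Delta=o(f)$ and $f=o(\Delta)$.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Throughout, $(X,\FF)$ is a \emph{hypergraph}: $X$ is a finite set of
\emph{vertices}, and $\FF$ is a non-empty family of non-empty subsets of $X$,
the \emph{edges}. Its \emph{maximum degree} $\Delta$ is the largest number of
edges through one vertex. For $z\in\mathbb R^X$ and $S\subseteq X$, we write
$z(S)=\sum_{v\in S}z_v$.

For a positive integer $f$, an \emph{$f$-fold transversal} is a vector $z$ of
non-negative integers (a multiset of vertices) such that $z(F)\geq f$ for every
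edge $F$. The least size $z(X)$ of such a vector is the \emph{$f$-fold
transversal number} $\tau_f$. A non-negative real vector $w$ with $w(F)\geq1$
for every edge is a \emph{fractional transversal}, and the least value of
$w(X)$ is denoted by $\ts$. Thus $f\ts\leq\tau_f$.

The classical inequality $\tau_1\leq(1+\ln\Delta)\ts$ is due to Johnson
\cite{Jo74}, Lov\'asz \cite{Lo75} and Stein \cite{St74}. By means of a weighted
greedy algorithm, Nasz\'odi and Polyanskii \cite{NP18} extended it to
\begin{equation}\label{eq:NP}
\tau_f\leq\frac{1-\lambda^f}{1-\lambda}\,\ts\bigl(1+\ln\Delta-(f-1)\ln\lambda\bigr)
\qquad\text{for all }\lambda\in(0,1),
\end{equation}
and deduced that $\tau_f\leq3.153\,\ts\max\{\ln\Delta,f\}$.

Our main result lowers the term $\ln\Delta$ in \eqref{eq:NP}. It needs no bound
on the degrees, and depends only on the ratio
\[
D:=|\FF|/\ts .
\]
We have $1\leq D\leq\Delta$, because
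$\ts\leq|\FF|\leq\sum_{F}w(F)\leq\Delta\ts$ for an optimal fractional
transversal $w$. So the reader may substitute $\Delta$ for $D$ in the bounds
below.

\begin{thm}\label{thm:main}
Let $f$ be a positive integer, let $\lambda\in(0,1)$, and put
$\ell=\ln\bigl(e+(1-\lambda)^2D\bigr)$. Then
\begin{equation}\label{eq:main}
\tau_f\leq\frac{\ts}{1-\lambda}\bigl(1+\ell+\ln(5+\ln\ell)-(f-1)\ln\lambda\bigr)
\end{equation}
and
\begin{equation}\label{eq:sqrt}
\tau_f\leq\bigl(f-1+2\sqrt D\bigr)\ts .
\end{equation}
Up to an arbitrarily small additive error, both bounds are achieved by a
deterministic algorithm, which is polynomial in the sense of
Section~\ref{sec:time}.
\end{thm}

When $f$ is large compared with $\ln\Delta$, the best choice of $\lambda$ has
$(1-\lambda)^2$ equal to $1/f$ up to a logarithmic factor. In this sense,
\eqref{eq:main} is \eqref{eq:NP} with $\Delta/f$ in place of $\Delta$. For
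example, let $f=\Delta^\alpha$ with a fixed $\alpha>0$, and let
$\Delta\to\infty$. Then \eqref{eq:NP} bounds $\tau_f/\ts-f$ by
$(1+o(1))\sqrt{2f\ln\Delta}$. Theorem~\ref{thm:main} gives
$(1+o(1))\sqrt{2(1-\alpha)f\ln\Delta}$ if $\alpha<1$, and $2\sqrt\Delta$ if
$\alpha\geq1$.

Two lines of earlier work are related to this result. The first concerns
covering integer programs with sparse columns. Improving on Srinivasan
\cite{Sr06}, Chen, Harris and Srinivasan \cite[Theorem~1.1]{CHS21} obtained a
bound that in our setting reads
\[
\tau_f\leq\Bigl(f+\ln(\Delta+1)+10f\ln\bigl(1+\sqrt{\ln(\Delta+1)/f}\,\bigr)\Bigr)\ts ;
\]
see also Chekuri and Quanrud \cite{CQ19}. These papers allow general costs and
coefficients, which we do not. For $f\geq\ln\Delta$, the displayed bound on
$\tau_f/\ts-f$ is again of order $\sqrt{f\ln\Delta}$.

The second is discrepancy theory, where savings inside a logarithm go back to
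Spencer \cite{Sp85}. Matou\v sek \cite{Ma00} used partial colorings to obtain
such a saving in a covering problem, that of signed domination, and so proved a
conjecture of F\"uredi and Mubayi \cite{FM99}. Recently, Guo, Fang and Lu
\cite{GFL26} proved the Beck--Fiala conjecture: the discrepancy of a hypergraph
is at most $C\sqrt\Delta$. Their constant $C=3\sqrt{2\pi}$ was lowered to about
$6.9$ by Akbas and Sra \cite{AS26}. Together with the rounding method of
\cite{LSV86}, this yields $\tau_f\leq(f+C\sqrt\Delta)\ts$. What is new in
\eqref{eq:sqrt} is therefore the constant $2$ and the parameter $D$, which can
be much smaller than $\Delta$. Our proof uses none of these theorems.

Theorem~\ref{thm:main} also shows that $\tau_f/f$ approaches $\ts$ faster than
was established in \cite[Corollary~1.3]{NP18}, where a relative error $\eps$
requires $f$ of order $\eps^{-2}(1+\ln\Delta)$.

\begin{cor}\label{cor:rate}
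Let $\eps>0$ and $\ell=\ln(e+\eps^2D)$. If
\[
f\geq\min\left\{\frac{1+\ell+\ln(5+\ln\ell)}{\eps-\ln(1+\eps)},\
\frac{2\sqrt D}{\eps}\right\},
\]
then $\ts\leq\tau_f/f\leq(1+\eps)\ts$.
\end{cor}

Section~\ref{sec:upper} contains the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:rate}, followed by the analysis of the algorithm.

\subsection{The extremal ratio}
Let $\Gamma(f,\Delta)$ be the supremum of $\tau_f/\ts$ over all hypergraphs of
maximum degree at most $\Delta$. This is the best factor that can stand in front
of $\ts$ in an inequality such as \eqref{eq:NP}. We describe it by means of the
increasing convex function
\[
I_f(t):=t-f-f\ln(t/f),\qquad t\geq f .
\]
All constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in
this paper are absolute.

\begin{thm}\label{thm:sharp}
Let $f\geq1$ and $\Delta\geq3$ be integers.
\begin{enumerate}
\item[(i)] Suppose that $L:=\ln(\Delta/f)$ exceeds a sufficiently large
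absolute constant, and define $t>f$ by $I_f(t)=L$. Then
\[
\Gamma(f,\Delta)-f=\left(1+O\left(\frac{\ln L}{L}\right)\right)(t-f).
\]
\item[(ii)] In all cases, with $f_0=\min\{f,\Delta\}$,
\[
\Gamma(f,\Delta)-f=\Theta\left(\ln\Delta+\sqrt{f_0\ln(e\Delta/f_0)}\right).
\]
\end{enumerate}
\end{thm}

If $L=o(f)$, then $t-f=(1+o(1))\sqrt{2fL}$, which gives the formula in the
abstract. The condition $\Delta\geq3$ is necessary: for $\Delta\leq2$ there is
a half-integral optimal fractional transversal, so $\tau_f=f\ts$ for even $f$.
We do not determine the leading constant when $f$ is of order $\Delta$ or
larger.

For small $f$, say $f\leq\ln\Delta$, we claim no gain over \eqref{eq:NP}.
Instead, part (i) shows that \eqref{eq:NP} is asymptotically optimal there. It
also shows that the best constant in $\tau_f\leq\kappa\ts\max\{\ln\Delta,f\}$
is the root $\kappa=3.146\ldots$ of $\kappa-\ln\kappa=2$. Indeed, this constant
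is admissible by \eqref{eq:NP} with $\lambda=1/\kappa$, while $t/f\to\kappa$
for $f=\lceil\ln\Delta\rceil\to\infty$.

Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:lower}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

\subsection{The method}
We let vertices be bought in fractional amounts. The price of an integer amount
is the amount itself, and the price is concave between consecutive integers.
Each edge charges a penalty, which tends to infinity as its coverage drops to
$f-1$. At a point where the total of prices and penalties is smallest, only few
amounts are fractional. We then make the prices more and more concave, and pay
for this by lowering the penalties. Eventually the remaining penalties pay for
rounding everything up.

Barrier potentials, and trace estimates for their Hessians, are established
tools in discrepancy theory; see Bansal, Laddha and Vempala \cite{BLV22} and
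Pesenti and Vladu \cite{PV23}. Reis and Song \cite{RS26} improve the constant
in Spencer's theorem by rounding the minimum point of a potential. Our argument
belongs to this circle of ideas, with prices and penalties designed for
covering.

\subsection{Notation}
For $\beta>0$, we define the \emph{price} $g_\beta$ on $[0,\infty)$ by
\[
g_\beta(k+u):=k+\frac{1-e^{-\beta u}}{1-e^{-\beta}}
\qquad(k=0,1,2,\ldots,\quad 0\leq u\leq1).
\]
Away from the integers, $g_\beta'\geq e^{-\beta}$ and
$g_\beta''=-\beta g_\beta'$. Moreover,
\begin{equation}\label{eq:price}
a\leq g_\beta(a)\leq\frac{\beta}{1-e^{-\beta}}\,a\qquad(a\geq0).
\end{equation}
For $\theta>0$, the \emph{penalty} is
\[
\psi_\theta(y):=\frac{\theta}{e^{\theta y}-1}=\frac{\varphi(\theta y)}{y}
\quad(y>0),\qquad\text{where }\varphi(a):=\frac{a}{e^a-1},
\]
and $\psi_\theta(y):=\infty$ for $y\leq0$. For $y>0$, differentiation gives
\begin{equation}\label{eq:psi}
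\psi_\theta'(y)<0<\psi_\theta''(y),\qquad
-\frac{\psi_\theta'(y)}{\psi_\theta''(y)}=\frac{\tanh(\theta y/2)}{\theta}.
\end{equation}
Finally, let $\gamma(\eta):=(5-\eta-\ln\eta)/4$ for $0<\eta\leq1$. This
function is decreasing, and $\gamma(1)=1$.

We will deduce Theorem~\ref{thm:main} from the following rounding theorem, in
which each edge has its own demand.

\begin{thm}\label{thm:round}
Let $b_F$ $(F\in\FF)$ be integers, and put $y_F(x):=x(F)-b_F+1$. Let
$s\in[0,\infty)^X$ satisfy $y_F(s)>0$ for all $F\in\FF$. Then, for any
$\theta>0$ and $0<\eta\leq1$, there is a vector $z$ with
$z_v\in\{\lfloor s_v\rfloor,\lceil s_v\rceil\}$ for all $v$ and $z(F)\geq b_F$
for all $F$, such that
\begin{equation}\label{eq:round}
z(X)\leq\sum_{v\in X}g_{(1+\eta)\theta}(s_v)+\gamma(\eta)\sum_{F\in\FF}\psi_\theta(y_F(s)).
\end{equation}
In particular, there is such a vector with
\begin{equation}\label{eq:round0}
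z(X)\leq s(X)+\sum_{F\in\FF}\frac{1}{s(F)-b_F+1}.
\end{equation}
\end{thm}

We start with two estimates.

\begin{lem}\label{lem:calc}
For all $a,\beta>0$,
\[
-\frac12\leq\varphi'(a)\leq-\frac1{e^a+1}
\qquad\text{and}\qquad
\frac{\partial}{\partial\beta}g_\beta(a)\leq\frac18 .
\]
\end{lem}

\begin{proof}
With $u=a/2$, we have $\varphi(a)=u\coth u-u$ and $2/(e^a+1)=1-\tanh u$. So the
first claim says that
\[
0\leq\coth u-\frac{u}{\sinh^2u}\leq\tanh u,
\]
which is equivalent to the familiar inequalities
$\tanh u\leq u\leq\sinh u\cosh u$.

For the second claim, we may assume that $a\leq1$. Let $Y$ be a random variable
on $[0,1]$ with density proportional to $e^{-\beta y}$. Then
$g_\beta(a)=\Prob(Y\leq a)$, and
\[
\frac{\partial}{\partial\beta}g_\beta(a)=\Ex\bigl[(\Ex Y-Y)\mathbf 1_{Y\leq a}\bigr].
\]
The right hand side is largest for $a=\Ex Y$, so we fix this value of $a$. Put
$M(u):=\Ex[Y\mid Y\leq u]=(1-\varphi(\beta u))/\beta$. We have $M(0+)=0$, and
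$M'\leq1/2$ by the first claim. Hence $a=M(1)\leq1/2$, and
\[
\Ex[Y\mid Y>a]-\Ex[Y\mid Y\leq a]=a+M(1-a)-M(a)\leq a+\frac{1-2a}{2}=\frac12 .
\]
The derivative in question is this difference multiplied by
$\Prob(Y\leq a)\Prob(Y>a)\leq1/4$.
\end{proof}

\subsection{Fractional coordinates}
In the setting of Theorem~\ref{thm:round}, consider the box
$Q:=\prod_{v}[\lfloor s_v\rfloor,\lceil s_v\rceil]$. For parameters
$0<\theta<\beta$ and $\gamma>0$, we define the \emph{potential} on $Q$ by
\[
\Phi(x):=\sum_{v\in X}g_\beta(x_v)+\gamma\sum_{F\in\FF}\psi_\theta(y_F(x)).
\]
As a map into $[0,\infty]$, it is jointly continuous in $x$ and the parameters,
and it is finite at $s$. Therefore its minimum over $Q$ is attained, is finite,
and depends continuously on the parameters. We denote the number of non-integer
coordinates of $x$ by $n(x)$, and set
\[
\Sigma(x):=\sum_{F\in\FF}\frac{1}{e^{\theta y_F(x)}+1}.
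\]

\begin{lem}\label{lem:count}
If $x$ minimizes $\Phi$ on $Q$, then
$n(x)\leq\dfrac{2\beta}{\beta-\theta}\,\Sigma(x)$.
\end{lem}

\begin{proof}
Let $W$ be the set of non-integer coordinates of $x$. We may assume that
$n=|W|>0$. Let $a_F\in\{0,1\}^W$ be the indicator vector of $F\cap W$, write
$y_F=y_F(x)>0$, and put
\[
p_F:=-\gamma\psi_\theta'(y_F),\qquad q_F:=\gamma\psi_\theta''(y_F),\qquad
H:=\sum_Fq_Fa_Fa_F^{\top},\qquad d_v:=g_\beta'(x_v).
\]
As a function of the coordinates in $W$, the potential is smooth near $x$ and
has an interior minimum there. So its gradient vanishes and its Hessian is
positive semidefinite. In particular,
\begin{equation}\label{eq:opt}
d_v>0\quad\text{and}\quad\sum_{F\ni v}p_F\leq d_v\quad(v\in W),\qquad
H\succeq\beta\diag(d_v).
\end{equation}
The rest of the proof uses minimality only through \eqref{eq:opt}.

The matrix $H$ is positive definite. The numbers
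$\omega_F:=q_Fa_F^{\top}H^{-1}a_F$ lie in $[0,1]$, because
$q_Fa_Fa_F^\top\preceq H$, and their sum is $\operatorname{tr}(H^{-1}H)=n$. By
\eqref{eq:psi} and \eqref{eq:opt},
\[
\sum_F\omega_F\tanh\frac{\theta y_F}{2}
=\theta\sum_Fp_Fa_F^{\top}H^{-1}a_F
\leq\frac\theta\beta\sum_Fp_F\sum_{v\in F\cap W}\frac1{d_v}
\leq\frac\theta\beta\,n .
\]
Subtracting this from $\sum_F\omega_F=n$, we obtain
\[
\Bigl(1-\frac\theta\beta\Bigr)n\leq
\sum_F\omega_F\Bigl(1-\tanh\frac{\theta y_F}{2}\Bigr)\leq2\Sigma(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:path}
We keep $\beta=(1+\eta)\theta$ and $\gamma=\gamma(\eta)$, and move the pair
$(\eta,\theta)$ from its given value along a path with two segments. At the
start, $\Phi(s)$ is the right hand side of \eqref{eq:round}. Observe that the
price of an integer coordinate does not depend on the parameters.

On the first segment, $\theta$ is fixed and $\eta$ increases to $1$. If $x$ is
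a minimum point for the current parameters, then Lemmas~\ref{lem:calc}
and~\ref{lem:count} give
\begin{equation}\label{eq:seg1}
\frac{\partial\Phi}{\partial\eta}(x)
\leq\frac{\theta n(x)}{8}-\frac{1+\eta}{4\eta}\sum_F\frac{\theta}{e^{\theta y_F(x)}-1}
\leq\frac\theta8\Bigl(n(x)-\frac{2(1+\eta)}{\eta}\Sigma(x)\Bigr)\leq0 .
\end{equation}
On the second segment $\eta=1$, so that $\beta=2\theta$ and $\gamma=1$, and
$\theta$ increases to $4$. (If $\theta\geq4$ already, we omit this segment.)
Since $\partial\psi_\theta(y)/\partial\theta=\varphi'(\theta y)$, the same
lemmas show that, at a minimum point,
\begin{equation}\label{eq:seg2}
\frac{\partial\Phi}{\partial\theta}(x)
\leq\frac{n(x)}{4}+\sum_F\varphi'(\theta y_F(x))
\leq\frac{n(x)}{4}-\Sigma(x)\leq0 .
\end{equation}
Thus, along the path, $\min_Q\Phi$ is a continuous function whose upper right
Dini derivative is nowhere positive. Hence it does not increase.

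Let $x$ be a minimum point at the end of the path, where $\eta=1$ and
$\theta\geq4$, and put $z_v:=\lceil x_v\rceil$. For every edge, $z(F)$ is an
integer and $z(F)\geq x(F)>b_F-1$, so $z(F)\geq b_F$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:end}
n(x)\leq4\Sigma(x)\leq\sum_F\psi_\theta(y_F(x)).
\end{equation}
Together with \eqref{eq:price}, this yields $z(X)\leq x(X)+n(x)\leq\Phi(x)$,
and \eqref{eq:round} follows. To get \eqref{eq:round0}, take $\eta=1$, let
$\theta\to0$, and note that there are only finitely many candidates for $z$.
\qed

\subsection{The choice of the parameters}
Let $w$ be an optimal fractional transversal. We apply Theorem~\ref{thm:round}
with $b_F=f$ and $s=(f-1+y)w$ for a suitable $y>0$. Then $y_F(s)\geq y$ for
every edge. For $y=\sqrt D$, inequality \eqref{eq:round0} gives
\eqref{eq:sqrt}.

Next, we prove \eqref{eq:main} for $\lambda\geq1/2$. Put
\[
\beta:=-\ln\lambda,\qquad\eta:=\frac1\ell,\qquad\theta:=\frac{\beta}{1+\eta},
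\qquad A:=\frac{\ln2}{2}(5+\ln\ell).
\]
Since $\beta\leq(2\ln2)(1-\lambda)$, we have
$\gamma(\eta)\theta\leq A(1-\lambda)/(1+\eta)$. Define $y$ by
$e^{\theta y}=Ae^\ell/(1+\eta)$. As $eA/(1+\eta)>1$, we have $y>0$ and
\[
e^{\theta y}-1\geq\frac{A}{1+\eta}(1-\lambda)^2D\geq\gamma(\eta)\theta(1-\lambda)D .
\]
So the penalty term in \eqref{eq:round} is at most $\ts/(1-\lambda)$. Bounding
the prices by \eqref{eq:price}, we get
\[
\tau_f\leq\frac{\ts}{1-\lambda}\bigl((f-1)\beta+\beta y+1\bigr).
\]
It remains to estimate $\beta y$. Since $(1+\eta)\ln(1+\eta)\geq\eta$,
\[
\beta y=(1+\eta)\bigl(\ell+\ln A-\ln(1+\eta)\bigr)
\leq\ell+\ln(eA)+\frac{\ln(A/e)}{\ell}.
\]
Here $\ln(eA)\leq\ln(5+\ln\ell)-0.05$, and
$\ln(A/e)\leq A/e-1\leq0.13\ln\ell\leq0.05\,\ell$. Thus
$\beta y\leq\ell+\ln(5+\ln\ell)$, as required.

For $\lambda<1/2$, the standard method of random rounding with alteration is
enough. Let $a:=(\ln D-(f-1)\ln\lambda)/(1-\lambda)$. Round the numbers $aw_v$
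independently to neighboring integers $z_v$ with $\Ex z_v=aw_v$. Then
$\Ex\lambda^{z_v}\leq e^{-(1-\lambda)aw_v}$. Each edge $F$ can be repaired by
adding $\max\{f-z(F),0\}\leq\lambda^{z(F)-f+1}/(1-\lambda)$ vertices. Hence
\begin{equation}\label{eq:alter}
\tau_f\leq\Ex\Bigl[z(X)+\sum_F\frac{\lambda^{z(F)-f+1}}{1-\lambda}\Bigr]
\leq\frac{\ts}{1-\lambda}\bigl(1+\ln D-(f-1)\ln\lambda\bigr).
\end{equation}
In this case $\ln D\leq\ell+\ln4$, and \eqref{eq:main} follows.

\subsection{Proof of Corollary~\ref{cor:rate}}
If $f\geq2\sqrt D/\eps$, apply \eqref{eq:sqrt}. Otherwise, apply
\eqref{eq:main} with $\lambda=1/(1+\eps)$. Since $1-\lambda\leq\eps$, we obtain
\[
\frac{\tau_f}{\ts}\leq\frac{1+\eps}{\eps}
\Bigl(f\bigl(\eps-\ln(1+\eps)\bigr)+f\ln(1+\eps)\Bigr)=(1+\eps)f .
\]

\subsection{Running time}\label{sec:time}
Let $\eps\in(0,1)$ be the permitted additive error. We count arithmetic
operations and comparisons of real numbers, and evaluations of $\exp$, $\ln$
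and the integer part. By \emph{polynomial} we mean polynomial in
$|X|,|\FF|,f,1/\eps$ and, in the case of \eqref{eq:main}, in $1/(1-\lambda)$.

The vector $w$ is found by linear programming. For \eqref{eq:main} with
$\lambda<1/2$, we apply the method of conditional expectations to
\eqref{eq:alter}. In the other cases we follow the path of
Section~\ref{sec:path}. For \eqref{eq:sqrt}, we start it at $\eta=1$ and
$\theta=\eps/|X|$, which by Lemma~\ref{lem:calc} adds at most $\eps/4$ to the
bound. Along the path, $\beta\leq8$ and $\gamma\geq1$. The numbers $1/\theta$
and $1/(\beta-\theta)$, and the initial potential $\Phi_0=\Phi(s)$, are
polynomially bounded.

Exact minimum points are not needed. Call $x$ \emph{$\delta$-stationary} if, in
its non-integer coordinates, all first partial derivatives of $\Phi$ are at most
$\delta$ in absolute value, and all eigenvalues of the Hessian are at least
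$-\delta$. At such a point, \eqref{eq:opt} holds with
$d_v=g_\beta'(x_v)+\delta$, and with $\beta-9e^8\delta$ in place of the factor
$\beta$. Hence, for a large enough polynomial $P$ and any $\delta\leq1/P$, the
conclusions of \eqref{eq:seg1}, \eqref{eq:seg2} and \eqref{eq:end} hold there
with an additive error of at most $P\delta$.

By Lemma~\ref{lem:calc}, $\psi_\theta(y)\geq1/y-\theta/2$. So
$\Phi(x)\leq\Phi_0+1$ implies $y_F(x)\geq1/(\Phi_0+3)$ for every edge. By
enlarging $P$, we may therefore assume that it bounds all second and third
directional derivatives of $\Phi$, in $x\in Q$ and in the parameters, within
distance $1/P$ of such points. We may also assume that $P$ bounds the length of
the path. Set $\delta:=\eps/(4P^2)$.

The algorithm starts at $x=s$. If $x$ is not $\delta$-stationary, it finds a
unit direction, supported on the non-integer coordinates, along which either
the first derivative is less than $-\delta$, or the first derivative is
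non-positive and the second is less than $-\delta$. (Symmetric Gaussian
elimination suffices for the latter.) It moves a distance $\delta/P$ in this
direction, stopping early if a coordinate reaches an integer. By Taylor's
formula, no move increases $\Phi$, and a full move decreases it by at least
$\delta^3/(3P^2)$. Integer coordinates never change, so at most $|X|$ moves stop
early. If $x$ is $\delta$-stationary, the algorithm advances the parameters by
$\delta$, or to the end of the current segment if that is closer. Once it has a
$\delta$-stationary point at the end of the path, it rounds that point up.

An advance raises $\Phi$ by at most $2P\delta$ times its length, so the total
increase is at most $2P^2\delta=\eps/2$. Since $\Phi\geq0$, the number of moves
is polynomial. The output has size at most
$\Phi_0+\eps/2+P\delta\leq\Phi_0+3\eps/4$. This finishes the proof of
Theorem~\ref{thm:main}.

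\section{Lower bounds -- Proof of Theorem~\ref{thm:sharp}}\label{sec:lower}

From $I_f(t)=\int_f^t(1-f/u)\,du$ we get
\begin{equation}\label{eq:I}
\frac{(t-f)^2}{2t}\leq I_f(t)\leq\frac{(t-f)^2}{t}.
\end{equation}
Consequently, if $I_f(t)=L$, then
\begin{equation}\label{eq:gap}
\max\{L,\sqrt{fL}\}\leq t-f\leq2L+\sqrt{2fL}.
\end{equation}
We use two constructions, depending on the size of $f$.

\subsection{Random hypergraphs}
For $f$ much smaller than $\Delta$, we use the customary first moment argument.
It requires a lower tail estimate that holds for every multiset of vertices and
loses no power of $f$. We derive one from a theorem of Feige
\cite[Theorem~1]{Fe06}: \emph{if $S$ is a finite sum of independent
non-negative random variables, each of mean at most $1$, then
$\Prob(S<\Ex S+1)\geq1/13$.} We write $a_+=\max\{a,0\}$.

\begin{lem}\label{lem:tail}
Let $L\geq2$, let $s>f$ satisfy $I_f(s)\leq L$, and put
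$r=\lceil25L^2f\rceil$. Let $S=Z_1+\dots+Z_r$, where the $Z_i$ are independent
random variables with non-negative integer values and means at most $s/r$. Then
$\Prob(S<f)=\Omega\bigl(L^{-5}e^{-I_f(s)}\bigr)$.
\end{lem}

\begin{proof}
Put $p=s/r$ and $d=s-f$. By \eqref{eq:gap}, $d\leq4L\sqrt f$. Hence
$r\geq s+d^2$ and $p\leq1/2$. We may assume that every $Z_i$ has mean exactly
$p$, since adding independent Bernoulli variables can only decrease
$\Prob(S<f)$.

First, we bound $G:=\Ex(f-p-S)_+$ from below. A convex function $\chi$
satisfies $\chi(j)\geq\chi(0)+j(\chi(1)-\chi(0))$ for all integers $j\geq0$.
Thus, replacing the $Z_i$ one at a time by Bernoulli variables of mean $p$ does
not increase $G$. So $G\geq\Ex(f-p-B)_+$, where $B$ is binomial with parameters
$r$ and $p$. By Stirling's formula,
\[
\Prob(B=f)=\Omega\left(\frac1{\sqrt f}\Bigl(\frac sf\Bigr)^f
\Bigl(\frac{r-s}{r-f}\Bigr)^{r-f}\right)
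=\Omega\left(\frac{e^{-I_f(s)}}{\sqrt f}\right),
\]
where we used $(r-f)\ln\frac{r-f}{r-s}\leq d+\frac{d^2}{r-s}\leq d+1$.

Let $h=\lceil\sqrt f/L\rceil$, so that $h\leq\sqrt f$ and $h-1\leq f/2$. For an
integer $j$ with $f-h<j\leq f$, we have $j\geq f/2$, $s+1-j\leq5L\sqrt f$ and
$r-j+1\geq s+1$. Therefore
\[
\frac{\Prob(B=j-1)}{\Prob(B=j)}=\frac js\Bigl(1-\frac{s+1-j}{r-j+1}\Bigr)
\geq\Bigl(\frac{j}{s+1}\Bigr)^2\geq\Bigl(1+\frac{10L}{\sqrt f}\Bigr)^{-2}.
\]
As $(1+10L/\sqrt f)^{2h}\leq e^{20}(11L)^2$, it follows that
\begin{equation}\label{eq:G}
G\geq\sum_{i=1}^h\Bigl(i-\frac12\Bigr)\Prob(B=f-i)
=\Omega\Bigl(\frac{h^2}{L^2}\Prob(B=f)\Bigr)
=\Omega\bigl(\sqrt f\,L^{-4}e^{-I_f(s)}\bigr).
\end{equation}

Second, we pass from $G$ to a probability. Consider the martingale
$M_j=Z_1+\dots+Z_j+(r-j)p$, which runs from $M_0=s$ to $M_r=S$ and falls by at
most $p$ in a step. Let $T$ be the first index with $M_T\leq f-p$, and let
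$\pi$ be the probability that there is one. If there is none, then
$(f-p-S)_+=0$. On the event $T=j$, we have $(f-p-S)_+\leq p+(M_j-S)_+$. The
variable $M_j-S$ is independent of $Z_1,\ldots,Z_j$, and Jensen's inequality
gives
\[
\Ex(M_j-S)_+\leq\Ex(s-S)_+\leq d+p+G .
\]
Consequently,
\[
G\leq\pi(d+2p+G)\leq\pi\bigl(5L\sqrt f+G\bigr),
\]
and \eqref{eq:G} yields $\pi=\Omega(L^{-5}e^{-I_f(s)})$. Finally, given $T=j$,
we apply Feige's theorem to the variables $Z_i/p$ with $i>j$. It shows that
$S<M_j+p\leq f$ with conditional probability at least $1/13$. Hence
$\Prob(S<f)\geq\pi/13$.
\end{proof}

\begin{lem}\label{lem:random}
Let $L=\ln(\Delta/f)$ be sufficiently large, and define $s>f$ by
$I_f(s)=L-8\ln L$. Then $\Gamma(f,\Delta)\geq s$.
\end{lem}

\begin{proof}
Let $r=\lceil25L^2f\rceil$, which is at most $\Delta$ for large $L$. Take
$n=\Delta^2$ vertices, and put $m=\lfloor\Delta n/(2r)\rfloor\geq\Delta n/(4r)$
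and $k=\lfloor sn/r\rfloor\leq n$. Choose $m$ ordered $r$-tuples of vertices
independently and uniformly. The edges of our hypergraph are the underlying sets
of those tuples that have no repeated entry. Each edge has $r$ elements, so
$\ts\leq n/r$.

Fix a multiset $z$ of size $k$. By Lemma~\ref{lem:tail}, the sum of $z$ over a
random tuple is less than $f$ with probability $\Omega(L^3f/\Delta)$. For large
$L$, this is at least $20r/\Delta$. A tuple has a repeated entry with
probability at most $r^2/n\leq r/\Delta$. Therefore $z$ is an $f$-fold
transversal with probability at most $\exp(-19rm/\Delta)\leq e^{-4n}$. There
are $\binom{n+k-1}{k}\leq4^n$ choices for $z$.

The number of tuples containing a given vertex is binomial with mean at most
$\Delta/2$. By Chernoff's inequality, it exceeds $\Delta$ with probability at
most $e^{-\Delta/6}$. Since $\Delta\geq e^L$ is large, we have
$4^ne^{-4n}+ne^{-\Delta/6}<1$. Thus some outcome has maximum degree at most
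$\Delta$ and no $f$-fold transversal of size $k$. It has no smaller one either,
so $\tau_f\geq k+1>s\ts$.
\end{proof}

\subsection{Large multiplicities}
The next construction works even if $\Delta$ is fixed and $f$ is arbitrarily
large. It consists of blocks of size $N$, of order $\min\{f,\Delta\}$. An
expander and some long edges force the average multiplicity in most blocks to be
far from an integer. Such a block then wastes $\Omega(\sqrt N)$ vertices, by the
Hadamard matrix argument of Olson and Spencer \cite{OS78}; compare also
\cite{FM99}.

We use the existence of cubic expanders \cite{Bo88}: \emph{there is an $h_0>0$
such that, for every sufficiently large even $n$, some $3$-regular graph on $n$
vertices has at least $h_0|S|$ edges leaving each vertex set $S$ with
$|S|\leq n/2$.}

\begin{lem}\label{lem:blocks}
For all $f\geq1$ and $\Delta\geq3$, we have
$\Gamma(f,\Delta)-f=\Omega\bigl(\sqrt{\min\{f,\Delta\}}\bigr)$.
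\end{lem}

\begin{proof}
Let $N=2^k$, with $k\geq0$, be the largest power of two such that $N\leq2f$ and
$6(N-1)\leq\Delta$. Then $N\geq\min\{f,\Delta\}/12$. Put
\[
R:=\lceil2f/N\rceil,\qquad p:=\frac{f}{RN}\in\Bigl[\frac14,\frac12\Bigr].
\]
If $k\geq1$, let $\HH$ be the family of the $2(N-1)$ affine hyperplanes of
$\mathbb F_2^k$, and let $\rho=1/2$. If $k=0$, let the only member of $\HH$ be
the one-point space $\mathbb F_2^0$, and let $\rho=1$. In both cases, each
member of $\HH$ has $\rho N$ points, and each point lies in $\rho|\HH|$
members.

Take a cubic expander $(U,E)$ such that $R$ divides $|E|=3|U|/2$. The vertex
set $X$ of our hypergraph consists of $U$ and of disjoint copies $X_e$ of
$\mathbb F_2^k$, one for each $e\in E$. For every $e\in E$, every end $u$ of
$e$, and every member $H$ of the copy of $\HH$ in $X_e$, we take the
\emph{short edge} $H\cup\{u\}$. We also split $E$ into groups of size $R$, and
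for each group we take the union of its blocks $X_e$ as a \emph{long edge}. The
degrees are $3|\HH|$ on $U$ and $2\rho|\HH|+1$ elsewhere, so they are at most
$\Delta$. The weights $1-\rho/R$ on $U$ and $1/(RN)$ elsewhere form a
fractional transversal, of total weight
\[
T:=|U|+\Bigl(1-\frac{2\rho}{3}\Bigr)\frac{|E|}{R}\leq2|E| .
\]

Let $z$ be an $f$-fold transversal, and put $\EE:=z(X)-fT$. Let
$p_e:=z(X_e)/N$, and for $u\in e$, let $\sigma_{e,u}:=\rho Np_e+z_u-f$. This is
the average of $z(F)-f$ over the short edges $F$ belonging to the pair $(e,u)$,
so $\sigma_{e,u}\geq0$. The sum of $z(F)-f$ over the long edges is
$N\sum_e(p_e-p)$, so this is non-negative as well. Comparing the coefficients
of $z$ and $f$, we find
\[
\EE=\frac13\sum_{e}\sum_{u\in e}\sigma_{e,u}
+\Bigl(1-\frac{2\rho}3\Bigr)N\sum_e(p_e-p).
\]
Hence
\begin{equation}\label{eq:slack}
\sum_{e}\sum_{u\in e}\sigma_{e,u}\leq3\EE
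\qquad\text{and}\qquad0\leq N\sum_e(p_e-p)\leq3\EE .
\end{equation}

For $e=uu'$, we have $|z_u-z_{u'}|\leq\sigma_{e,u}+\sigma_{e,u'}$. Let $\mu$ be
a median of $z$ on $U$. Apply the expansion property to the sets
$\{u:z_u>a\}$ with $a>\mu$ and $\{u:z_u<a\}$ with $a<\mu$, and integrate over
$a$. This gives
\[
h_0\sum_{u\in U}|z_u-\mu|\leq\sum_{uu'\in E}|z_u-z_{u'}|\leq3\EE .
\]
With $q:=(f-\mu)/(\rho N)$, we have $\rho N|p_e-q|\leq\sigma_{e,u}+|z_u-\mu|$
for $u\in e$. Thus $N\sum_e|p_e-q|=O(\EE)$. By the second part of
\eqref{eq:slack}, it follows that $N|E|\,|q-p|=O(\EE)$, and therefore
\begin{equation}\label{eq:close}
\sum_e|p_e-p|=O(\EE/N).
\end{equation}

Let $\|a\|$ denote the distance from $a$ to the nearest integer. We claim that
\begin{equation}\label{eq:had}
\sigma_{e,u}\geq\tfrac12\sqrt N\,\|p_e\| .
\end{equation}
For $k=0$ this is trivial, as $p_e$ is an integer. For $k\geq1$, Parseval's
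identity gives
\[
\sum_{\xi\in\mathbb F_2^k\setminus\{0\}}
\Bigl(\sum_{v\in X_e}(-1)^{\langle\xi,v\rangle}z_v\Bigr)^2
=N\sum_{v\in X_e}(z_v-p_e)^2\geq N^2\|p_e\|^2 .
\]
So some affine hyperplane $H$ satisfies
$z(X_e\setminus H)-z(H)\geq\sqrt N\|p_e\|$. Together with $z(H)+z_u\geq f$,
this proves \eqref{eq:had}.

Since $\|p\|\geq1/4$, the estimates \eqref{eq:slack}, \eqref{eq:close} and
\eqref{eq:had} yield
\[
\frac{|E|}{4}\leq\sum_e\bigl(\|p_e\|+|p_e-p|\bigr)=O\bigl(\EE/\sqrt N\bigr).
\]
Thus $\EE=\Omega(\sqrt N\,T)$. As $T\geq\ts$, we conclude that
$\tau_f\geq\bigl(f+\Omega(\sqrt N)\bigr)\ts$.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the upper bound in (i), we use \eqref{eq:main} with $\lambda=f/t$. By
\eqref{eq:I}, $(1-\lambda)^2D\leq2L\Delta/t\leq2Le^L$, so
$\ell\leq L+O(\ln L)$. Since $L+f\ln(t/f)=t-f$, we get
\[
\Gamma(f,\Delta)\leq\frac{t}{t-f}\bigl(t-f+O(\ln L)\bigr)
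\leq t+\frac{t-f}{L}\,O(\ln L),
\]
where the last step uses \eqref{eq:I} again. For the lower bound, let $s$ be as
in Lemma~\ref{lem:random}. As $I_f$ is convex and $I_f(f)=0$,
\[
\Gamma(f,\Delta)-f\geq s-f\geq\frac{I_f(s)}{I_f(t)}(t-f)
=\Bigl(1-\frac{8\ln L}{L}\Bigr)(t-f).
\]

To prove (ii), fix a sufficiently large absolute constant $L_0$. If
$L\geq L_0$, then (i) and \eqref{eq:gap} give
$\Gamma(f,\Delta)-f=\Theta(L+\sqrt{fL})$. This is the claimed order, because
$f_0=f$ and $L\leq\ln\Delta\leq L+\sqrt f$. If $L<L_0$, then
$f_0=\Theta(\Delta)$, and the claimed order is $\sqrt\Delta$. In this case the
upper bound is \eqref{eq:sqrt}, and the lower bound is
Lemma~\ref{lem:blocks}.
\end{proof}

\end{document}
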